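# Scale-Independent Robust Polynomial Regression by Median Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Scale-Independent Robust Multivariate Polynomial Regression* [9]. A polynomial $p$ of degree at most $d$ in each of $n$ variables is sampled with random outliers at rate at most $\rho<1/2$ and with inlier noise of unknown size $\sigma$. With probability at least $1-\delta$, it can be recovered to uniform error $(2+\varepsilon)\sigma$ from $O_{n,\rho}((d/\varepsilon)^n\log(d/\delta))$ product-Chebyshev samples or $O_{n,\rho}((d/\varepsilon)^{2n}\log(d/\delta))$ uniform samples, at a cost independent of $p$ and $\sigma$. The earlier proof removes the scale of $p$ with a least-absolute-deviations initializer, supported by a multivariate $L^1$ norming inequality. Ours needs neither. We repeatedly select a median sample in each Chebyshev cell and solve a linear system for the selected samples. The largest noise magnitude among them strictly decreases until it is nearly $\sigma$, and it can take only as many values as there are samples. The only analytic inputs are Bernstein's supremum-norm inequality and the finite-dimensional Hahn–Banach theorem. The number of LP calls drops to two.

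## 1 Introduction and main result

In robust polynomial regression, one must approximate a polynomial at every point of a cube although some of the observed values are arbitrary. This section sets up the model, recalls how earlier proofs handle the unknown size of the polynomial, and states the theorem.

For integers $n,d\ge1$, let $\mathcal P_{d,n}$ be the space of real polynomials in $n$ variables with degree at most $d$ in each variable, and put $\|q\|_\infty:=\sup_{[-1,1]^n}|q|$. The data are pairs $(X_i,Y_i)_{i=1}^M$. The locations $X_i\in[-1,1]^n$ are i.i.d., with either the uniform law or the product-Chebyshev law
$$
\prod_{k=1}^n\frac{dx_k}{\pi\sqrt{1-x_k^2}}.
$$
Sample $i$ is an *outlier* if $O_i=1$ and an *inlier* if $O_i=0$. The indicators $O_i$ are independent of one another and of the locations, and $\mathbb P(O_i=1)\le\rho<1/2$. For an unknown $p\in\mathcal P_{d,n}$, every inlier satisfies
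$$
|Y_i-p(X_i)|\le\sigma .
$$
This is the only restriction on the labels, which an adversary may choose after seeing $p$, the locations and the indicators. The algorithm knows $n,d,\varepsilon,\delta,\rho$ and the design law, but not $p$, $\sigma$ or the indicators.

Kane, Karmalkar, and Price [7] solved the case $n=1$ in two stages. A least-absolute-deviations (LAD) fit brings the error down to $\mathrm{poly}(d)\,\sigma$, and median refinements then shrink it geometrically. Arora et al. [1] extended both stages to $n$ variables, but their LAD stage needs a much finer grid and hence more samples. They asked whether this loss is avoidable [1, Remark 1.6]. (We use the numbering of their arXiv version.) The paper [9] showed that it is, by reweighting the LAD stage and proving an $L^1$ norming inequality for the product-Chebyshev law.

**Table 1.** Multivariate guarantees for fixed $n,\rho$, on a grid of $m^n$ cells.

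| Method | Order of $m$ | Error | Initializer | LP calls |
|---|---|---|---|---|
| [1, Thm. 3.1] | $d/\varepsilon$ | $(2+\varepsilon)\sigma+\eta$ | none | depends on $p$ and $\eta$ |
| [1, Thm. 1.3] | $d^{2n+1}/\varepsilon$ | $(2+\varepsilon)\sigma$ | LAD | $O(\log(d/\varepsilon))$ |
| [9, Thm. 1.1] | $d/\varepsilon$ | $(2+\varepsilon)\sigma$ | LAD | $O(\log(d/\varepsilon))$ |
| This paper | $d/\varepsilon$ | $(2+\varepsilon)\sigma$ | none | $2$ |

Computation takes place in the *exact-real LP-oracle model* of [9]. Its primitives are real arithmetic, comparisons, access to the Chebyshev endpoints, and an oracle that returns an arbitrary optimal solution of a linear program (LP).

**Theorem 1.1** (Main theorem). *Let $n,d\ge1$, $0\le\rho<1/2$, $0<\delta\le\varepsilon\le1/2$ and $\sigma\ge0$. In the model above, an algorithm with no knowledge of $\sigma$ achieves the following.*

1. *Its sample size $M$ is*
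$$
O_{n,\rho}\big((d/\varepsilon)^n\log(d/\delta)\big)\quad\text{or}\quad O_{n,\rho}\big((d/\varepsilon)^{2n}\log(d/\delta)\big)
$$
*for the product-Chebyshev or the uniform design, respectively.*

2. *With probability at least $1-\delta$ over the locations and indicators, and for all admissible labels at once, its output $\widehat p\in\mathcal P_{d,n}$ satisfies*
$$
\|\widehat p-p\|_\infty\le(2+\varepsilon)\sigma .
$$
*On this event, $\widehat p=p$ if $\sigma=0$.*

3. *It makes exactly two LP calls if every cell of its grid contains a sample, and none otherwise. On every input, for fixed $n,\rho$, the LP sizes and the number of other operations are bounded by a polynomial in $M$ that does not depend on $p$ or $\sigma$.*

This implies [9, Theorem 1.1] in full. That statement allows $1+T$ calls for a predetermined $T=O_{n,\rho}(\log(d/\varepsilon))$, and here $T=1$.

**Proof overview.** Earlier refinements attach a cell's median residual to a fixed point of the cell, so a fraction of the old error survives every round. We keep the *sample* at which the median occurs, and compute the next estimate from the selected samples alone. Its error is then controlled by the largest noise magnitude $b_t$ among those samples. The next selection satisfies $b_{t+1}\le\sigma+\lambda b_t$ for a small $\lambda$. Each $b_t$ is one of the $M$ numbers $|Y_i-p(X_i)|$, so $b_M\le\sigma/(1-\lambda)$ however large $b_1$ is. A preliminary LP turns each round into a square linear system, and a final LP converts the estimate into a polynomial.

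## 2 Partition and algorithm

This section fixes the grid and describes the three steps of the algorithm. The two designs differ only in the number of samples drawn.

Put
$$
\kappa=\frac{\varepsilon}{10}\le\frac1{20},\qquad m=\left\lceil\frac{4nd}{\kappa}\right\rceil,\qquad N=m^n,\qquad K_\rho=\frac{2}{(1-2\rho)^2},\tag{2.1}
$$
and take
$$
M=\begin{cases}\lceil K_\rho N\log(N/\delta)\rceil&\text{for the product-Chebyshev design},\\ \lceil K_\rho N^2\log(N/\delta)\rceil&\text{for the uniform design}.\end{cases}\tag{2.2}
$$

The points $\cos(j\pi/m)$, $0\le j\le m$, cut $[-1,1]$ into $m$ intervals, with each shared endpoint assigned to the interval on its right. Products of these intervals form a partition $\mathcal C$ of the cube into $N$ *cells*. Write $S_C=\{i:X_i\in C\}$. The sample set is *good* if inliers strictly outnumber outliers in every $S_C$. In particular, a good set leaves no cell empty.

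If some cell is empty, the algorithm returns $0$. Otherwise let $a_C$ be the location of the first sample in $C$. We index the coordinates of $\mathbb R^N$ by cells and write
$$
q(\boldsymbol a):=(q(a_C))_{C\in\mathcal C}\in\mathbb R^N .
$$
For vectors, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ have their usual meanings.

**Step 1: weights.** With one LP call, find $w_1,\dots,w_M\in\mathbb R^N$ such that, for every cell $C$ and every $i\in S_C$,
$$
\|w_i\|_1\le\kappa,\qquad q(X_i)=q(a_C)+\langle w_i,q(\boldsymbol a)\rangle\quad\text{for all }q\in\mathcal P_{d,n}.\tag{2.3}
$$

**Step 2: selection.** Start from $u^{(0)}=0\in\mathbb R^N$ and run rounds $t=1,\dots,M$. In each cell $C$, sort the corrected labels
$$
Y_i-\langle w_i,u^{(t-1)}\rangle\qquad(i\in S_C),\tag{2.4}
$$
breaking ties arbitrarily. Let $i(C,t)$ be the sample in the median position $\lceil|S_C|/2\rceil$. Then obtain $u^{(t)}$ by Gaussian elimination from the $N\times N$ system
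$$
u^{(t)}_C+\langle w_{i(C,t)},u^{(t)}\rangle=Y_{i(C,t)}\qquad(C\in\mathcal C).\tag{2.5}
$$

**Step 3: fit.** With a second LP call, return
$$
\widehat p\in\operatorname*{arg\,min}_{q\in\mathcal P_{d,n}}\|q(\boldsymbol a)-u^{(M)}\|_\infty.\tag{2.6}
$$

The vectors $u^{(t)}$ estimate $p(\boldsymbol a)$, but they need not be the values of a polynomial in $\mathcal P_{d,n}$.

Lemma 3.1 shows that Step 1 is feasible on every input. The system (2.5) is always nonsingular, because looking at a coordinate where $|v_C|$ is largest gives
$$
\max_{C\in\mathcal C}\big|v_C+\langle w_{i(C,t)},v\rangle\big|\ge(1-\kappa)\|v\|_\infty\qquad(v\in\mathbb R^N).\tag{2.7}
$$

## 3 Small reproduction weights on Chebyshev cells

Here we prove the one fact about polynomials that the argument needs. It rests on two classical results.

- *Bernstein's inequality* [11, Chapter X]. A real trigonometric polynomial $f$ of degree at most $d$ satisfies $\sup|f'|\le d\sup|f|$.
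- *The Hahn–Banach theorem.* A linear functional on a subspace of a finite-dimensional real normed space extends to the whole space with the same norm.

**Lemma 3.1** (Reproduction weights). *Every $q\in\mathcal P_{d,n}$ satisfies*
$$
\|q\|_\infty\le(1+\kappa)\|q(\boldsymbol a)\|_\infty.\tag{3.1}
$$
*Moreover, for every cell $C$ and every $x\in C$, there is $w\in\mathbb R^N$ with $\|w\|_1\le\kappa$ such that $q(x)=q(a_C)+\langle w,q(\boldsymbol a)\rangle$ for all $q\in\mathcal P_{d,n}$.*

*Proof.* We bound $q(x)-q(a_C)$ in terms of $q(\boldsymbol a)$ and then dualize. The function $q(\cos\theta_1,\dots,\cos\theta_n)$ is a trigonometric polynomial of degree at most $d$ in each angle. By Bernstein's inequality, its partial derivatives are bounded by $d\|q\|_\infty$. Within a cell, each angle varies by at most $\pi/m$. Since $\pi/4\le1/(1+\kappa)$, the choice of $m$ gives, for $x\in C$,
$$
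|q(x)-q(a_C)|\le\frac{\pi nd}{m}\|q\|_\infty\le\frac{\kappa}{1+\kappa}\|q\|_\infty.\tag{3.2}
$$
Hence $\|q\|_\infty\le\|q(\boldsymbol a)\|_\infty+\frac{\kappa}{1+\kappa}\|q\|_\infty$, which rearranges to (3.1).

Together, (3.1) and (3.2) give $|q(x)-q(a_C)|\le\kappa\|q(\boldsymbol a)\|_\infty$. Thus $q(\boldsymbol a)\mapsto q(x)-q(a_C)$ is a well-defined linear functional of norm at most $\kappa$ on a subspace of $(\mathbb R^N,\|\cdot\|_\infty)$. A Hahn–Banach extension has the form $\langle w,\cdot\rangle$, and its norm is $\|w\|_1$. ∎

## 4 Median selection and finite termination

This section proves the error bound on a good sample set. We relate the estimation error to the noise of the selected samples in both directions, and then count the values that this noise can take.

Define
$$
\xi_i:=Y_i-p(X_i),\qquad e^{(t)}:=u^{(t)}-p(\boldsymbol a),\qquad b_t:=\max_{C\in\mathcal C}|\xi_{i(C,t)}| .
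$$

**Lemma 4.1** (One round). *On a good sample set,*
$$
\|e^{(t)}\|_\infty\le\frac{b_t}{1-\kappa}\quad(1\le t\le M),\qquad b_{t+1}\le\sigma+2\kappa\|e^{(t)}\|_\infty\quad(1\le t<M).\tag{4.1}
$$

*Proof.* Both bounds come from (2.3) with $q=p$, which reads
$$
Y_i=p(a_C)+\langle w_i,p(\boldsymbol a)\rangle+\xi_i\qquad(i\in S_C).\tag{4.2}
$$
Substituting this into (2.5) gives $e^{(t)}_C+\langle w_{i(C,t)},e^{(t)}\rangle=\xi_{i(C,t)}$ for every $C$. The first bound now follows from (2.7).

By (4.2), the corrected labels of cell $C$ in round $t+1$ are
$$
p(a_C)+\xi_i-\langle w_i,e^{(t)}\rangle\qquad(i\in S_C).
$$
Those of the inliers lie within $\sigma+\kappa\|e^{(t)}\|_\infty$ of $p(a_C)$. An interval that contains more than half of a list also contains its median. So the selected sample $i=i(C,t+1)$, whether or not it is an inlier, satisfies
$$
|\xi_i-\langle w_i,e^{(t)}\rangle|\le\sigma+\kappa\|e^{(t)}\|_\infty .
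$$
Since $|\langle w_i,e^{(t)}\rangle|\le\kappa\|e^{(t)}\|_\infty$, the second bound follows. ∎

**Proposition 4.2** (Recovery in $M$ rounds). *On a good sample set, $\|\widehat p-p\|_\infty\le(2+\varepsilon)\sigma$.*

*Proof.* We first bound $b_M$ by counting, and then pass to $\widehat p$. Put $\lambda=2\kappa/(1-\kappa)\in(0,1)$ and $b_*=\sigma/(1-\lambda)$. Lemma 4.1 gives $b_{t+1}\le\sigma+\lambda b_t$, that is,
$$
b_{t+1}-b_*\le\lambda(b_t-b_*).
$$
In particular, $b_{t+1}>b_*$ implies $b_t>b_{t+1}$. If $b_M>b_*$, backward induction therefore yields
$$
b_1>b_2>\dots>b_M>b_*\ge\sigma .
$$
Each $b_t$ is one of $|\xi_1|,\dots,|\xi_M|$, so all $M$ samples would be outliers. This contradicts goodness. Hence $b_M\le b_*$, and (4.1) gives
$$
\|e^{(M)}\|_\infty\le\frac{b_*}{1-\kappa}=\frac{\sigma}{1-3\kappa}.
$$

Since $p$ is a candidate in (2.6), both $\widehat p(\boldsymbol a)$ and $p(\boldsymbol a)$ lie within $\|e^{(M)}\|_\infty$ of $u^{(M)}$. Applying (3.1) to $\widehat p-p$ and using $\kappa\le1/20$, we obtain
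$$
\|\widehat p-p\|_\infty\le\frac{2(1+\kappa)}{1-3\kappa}\,\sigma=\Big(2+\frac{8\kappa}{1-3\kappa}\Big)\sigma\le(2+10\kappa)\sigma=(2+\varepsilon)\sigma.\qquad∎
$$

The proof includes the case $\sigma=0$. There $b_*=0$, so every sample selected in the last round lies on the graph of $p$.

## 5 Probability, sample size, and computational cost

It remains to bound the probability that the sample set is not good, and to count operations. A single exponential moment handles both empty cells and cells with too many outliers.

**Lemma 5.1** (Inlier majority in a cell). *Let $\pi_C=\mathbb P(X_1\in C)$. The probability that inliers do not strictly outnumber outliers in $S_C$ is at most $\exp(-M\pi_C/K_\rho)$.*

*Proof.* The variables $Z_i=(2O_i-1)\mathbf 1\{X_i\in C\}$ are independent, and the event in question is $\sum_iZ_i\ge0$. Take $s=2(1-\rho)>1$. Since $\mathbb P(O_i=1)\le\rho$,
$$
\mathbb E\,s^{Z_i}\le1-\pi_C+\pi_C\Big(\rho s+\frac{1-\rho}{s}\Big)=1-\frac{\pi_C}{K_\rho}.
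$$
Markov's inequality gives $\mathbb P(\sum_iZ_i\ge0)\le\prod_i\mathbb E\,s^{Z_i}\le\exp(-M\pi_C/K_\rho)$. ∎

Under the product-Chebyshev law, the angles $\arccos x_k$ are independent and uniform on $[0,\pi]$, so $\pi_C=1/N$. Under the uniform law, the $j$th interval of an axis has probability
$$
\frac12\Big(\cos\frac{(j-1)\pi}{m}-\cos\frac{j\pi}{m}\Big)=\sin\frac{(2j-1)\pi}{2m}\,\sin\frac{\pi}{2m}\ge\sin^2\frac{\pi}{2m}\ge\frac1{m^2},\tag{5.1}
$$
so $\pi_C\ge1/N^2$. In either case, (2.2) and a union bound over the $N$ cells make the sample set good with probability at least $1-\delta$. Goodness does not involve the labels, so Proposition 4.2 proves part 2 of Theorem 1.1.

For part 1, note that $m\le41nd/\varepsilon\le41nd/\delta$ and $d/\delta\ge2$. Thus $N=O_n((d/\varepsilon)^n)$ and $\log(N/\delta)=O_n(\log(d/\delta))$, and (2.2) has the stated order.

**Proposition 5.2** (LP sizes and operation count). *On any input with no empty cell, each of Steps 1 and 3 is a single LP that has an optimal solution and $O(M^3)$ nonzero coefficients. On every input, the remaining work takes $O_n(M^4)$ operations.*

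*Proof.* Let $D=(d+1)^n$, so that $D\le N\le M$. In (2.3), it suffices to impose the identity for the $D$ monomials. The norm bounds are expressed with auxiliary variables as $-z_{i,C}\le w_{i,C}\le z_{i,C}$ and $\sum_Cz_{i,C}\le\kappa$. The resulting LP has $2MN$ variables, $MD$ equations, $M(2N+1)$ inequalities and $O(MND)$ nonzero coefficients. Its objective is zero, and it is feasible by Lemma 3.1.

Step 3 minimizes $r$ subject to $-r\le q(a_C)-u^{(M)}_C\le r$ for all $C$. This LP has $D+1$ variables and $2N$ inequalities. It is feasible and bounded below, so it attains its optimum.

Assigning samples to cells and writing down the two LPs takes $O_n(M^3)$ operations. Each of the $M$ rounds takes $O(MN)$ operations to form (2.4), $O(M\log M)$ to sort, and $O(N^3)$ to solve (2.5). ∎

This gives part 3, and Theorem 1.1 is proved.

## 6 Comparison, related work, and limitations

We now record what the argument removes from earlier proofs, which ideas it borrows, and what it costs.

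Most of the proof in [9] serves its initializer. It estimates Fejér and de la Vallée Poussin kernels and derives a cell-supremum bound and an $L^1$ Bernstein inequality. It then proves $L^1$ norming for arbitrary representatives and multisets, shows that the LAD objective is coercive, and converts the $L^1$ error into a uniform one. The univariate proof in [7] likewise needs an $L^1$ discretization bound, an analysis of LAD, and a change of norm. None of these steps occurs here.

Of the analytic estimates in [9], we keep only the oscillation bound (3.2), which that paper needs in any case for its refinements. Lemma 4.1 replaces its median-witness lemma and one-step contraction. The counting argument in Proposition 4.2 makes initialization unnecessary. We also need only a strict inlier majority in each cell, with no margin, so the grid no longer depends on $\rho$.

The Chebyshev partition, the oscillation bound, and the use of cellwise medians with a minimax fit come from Kane, Karmalkar, and Price [7] and Arora et al. [1]. Daltrophe, Dolev, and Lotker [4] use a related median approach. Our derivation of (3.2) in angular coordinates follows [9, Lemma 5.1]. Obtaining $\ell^1$-bounded weights from a supremum-norm inequality by Hahn–Banach is the norming-set method of Jetter, Stöckler, and Ward [6]. Lemma 5.1 is a standard Chernoff argument.

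Step 2 has precedents in other settings. Fitting by making groupwise median residuals vanish goes back to Brown and Mood [3]. Alternating between selecting samples and refitting is common in robust regression, as in Bhatia, Jain, and Kar [2]. Formally, Step 2 is a Newton iteration for a piecewise-linear fixed-point equation, like the policy iteration of Pollatschek and Avi-Itzhak [8]. Ye [10] and Hansen, Miltersen, and Zwick [5] bound the length of policy iteration independently of the size of the costs, by showing that contraction permanently excludes actions. Proposition 4.2 is an elementary argument in the same spirit, although it uses none of their results. The contribution here is to apply this principle to cellwise medians, with the largest selected noise magnitude as the potential.

The shorter proof does not give a faster algorithm. Our first LP is larger than those of [9], and we solve $M$ linear systems in place of logarithmically many refinement LPs. We do not reprove the $L^1$ norming inequality of [9], which has independent interest. As in [9], the guarantee concerns exact real computation, and no bit-complexity bound is asserted.

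## A Extensions

Two further consequences follow from the same argument. The proof of Theorem 1.1 uses neither.

### A.1 Other function spaces and design laws

The error analysis uses polynomials only through (3.2). It therefore applies to any finite-dimensional space of bounded real functions, on a domain partitioned into $N$ measurable cells, provided that each $q$ in the space oscillates by at most $\frac{\kappa}{1+\kappa}\|q\|_\infty$ on every cell. If every cell has probability at least $\pi_{\min}>0$ and a basis can be evaluated at the samples, the same algorithm succeeds with $\lceil K_\rho\pi_{\min}^{-1}\log(N/\delta)\rceil$ samples.

### A.2 The logarithm under uniform sampling

Using the actual cell probabilities in the union bound removes the $\log d$ term from the uniform rate, as in the univariate computation of [7, Corollary 1.5]. Write $j'=\min\{j,m+1-j\}$. The product of sines in (5.1) is at least $j'/m^2$. Hence the cell with indices $(j_1,\dots,j_n)$ satisfies
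$$
N^2\pi_C\ge\prod_{k=1}^nj_k'\ge1+\sum_{k=1}^n(j_k'-1).
$$
Take $M=\lceil K_\rho N^2\log(4^n/\delta)\rceil$ and put $z=\exp(-M/(K_\rho N^2))$, so that $z\le4^{-n}\delta\le1/2$. Each value of $j'$ comes from at most two values of $j$. By Lemma 5.1, the failure probability is at most
$$
2^nz\Big(\sum_{\ell\ge0}z^\ell\Big)^n\le4^nz\le\delta .
$$
Thus $O_{n,\rho}((d/\varepsilon)^{2n}\log(1/\delta))$ uniform samples suffice. For fixed $n,\rho,\varepsilon$ and fixed $\delta<1/3$, this matches the lower bound of order $d^{2n}$ in [1, Theorem 1.4].
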